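# When Optimal Policies Abandon a Risk-Averse Objective under Expected-Cost Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies discounted Markov decision processes (MDPs) that combine nested risk-averse criteria with risk-neutral ones, such as a dynamic CVaR objective under expected-cost budgets. Consider a finite MDP with $m$ constraints in which every action has at least $m+2$ possible outcomes and the policy's own randomization is averaged. For generic rewards and binding budgets, we prove that every optimal policy almost surely reaches a time after which it only minimizes a weighted expected cost. This holds for every strictly risk-averse concave mapping. The time has an exponential tail, and near-optimal policies satisfy a quantitative version. With the roles exchanged, optimal policies eventually ignore strictly feasible dynamic risk constraints. The outcome condition can be weakened to $m<\nu$ for a graph invariant $\nu$, and this threshold is exact when actions have duplicates. For general state spaces, bounded spectral risk and a positive shadow price, we prove without convexity that spending on the objective decays geometrically in the number of periods in which the risk-adjusted value misses its median. In a relief example with large shocks and a discount factor near one, the optimal policy delivers a tenth of the relief that its budget could sustain.

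**Keywords:** constrained Markov decision processes; Markov risk; safe reinforcement learning; history-dependent policies; immiseration

**MSC:** 90C40; 91G70; 60G42

## 1. Introduction

In disaster response and other high-stakes operations, a planner must guard against bad outcomes while respecting a budget. Both requirements have a standard model. Risk aversion is expressed by nesting a one-step risk measure, and budgets by bounds on expected discounted costs. In a finite MDP, each model has a stationary optimal policy [1,2], so the planner can keep following the same rule indefinitely. Ahmad et al. [3] propose combining the two for robust decision-making, and seek to extend the zero duality gap of constrained reinforcement learning [4] to the combination.

Work on such combinations has concentrated on how to solve them. Chow and Pavone [5] give a dynamic program for a nested risk constraint by adding a risk threshold to the state. Ahmadi et al. [6] bound the optimal value by difference-of-convex programming. In the closely related robust model, strong duality can fail over stationary policies [7], and feasibility is NP-hard [8]. Lee et al. [9] recover a form of duality by applying the risk measure to the occupation measure instead of nesting it.

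We ask the question that motivates these methods: if the combined problem is solved, does its solution protect what it was meant to protect? In the long run it typically does not. The optimal policy eventually stops pursuing the risk-averse criterion, however mild the risk aversion is.

The closest results that we know are in economics. Thomas and Worrall [10] use martingale convergence to show that an optimal insurance contract impoverishes the insured party. Blume and Easley [11] study survival in markets through likelihood ratios, and Anderson [12] studies the motion of Pareto weights under risk-sensitive preferences. Condie [13] shows that, under aggregate risk, ambiguity-averse investors can be driven out by an expected-utility investor. We take the idea of a martingale weight from this literature. Its recursive use follows Marcet and Marimon [14], and the perturbation in Section 5 is in the spirit of Rogerson [15].

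Those models have divisible transfers and strictly concave utilities, which keep the weights moving. A finite MDP has neither. Its weights can come to rest, and Theorem 2 shows that the conclusion can then fail on an open set of data. The main task is to decide when this happens. Our phenomenon also differs from the ultimate stationarity in [16,17], which is caused by fading risk aversion or unequal discount factors. Here all criteria are stationary and share one discount factor.

### Research Contributions

The contributions are the following.

- To prove that, in a finite MDP with generic rewards, averaged randomization and fewer than $\nu$ constraints, optimal policies abandon all risk-averse criteria in finite time whenever a risk-neutral criterion has a positive multiplier (Theorem 1 and Corollary 1).
- To deduce that, if the MDP is also irreducible and the constraints are strictly feasible and binding, no stationary policy is optimal (Corollary 2).
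- To prove that the threshold $\nu$ is exact for every transition structure with duplicated actions (Theorem 2).
- To prove a decay law on Borel spaces, for bounded spectra and a positive shadow price, which also covers the non-convex convention of [3] (Theorem 3).

Section 2 fixes the notation. Sections 3 and 4 treat finite MDPs, and Section 5 treats general ones. Section 6 solves a relief example. Sections 7 and 8 discuss the results and conclude.

## 2. Preliminaries

### 2.1. State and Action Spaces

Until Section 5, the state space $S$ and the action sets $A(s)$ are finite. The transition law is $P(s'|s,a)$, the initial state is $s_0$, and $\gamma\in(0,1)$ is the discount factor. The *successors* of $(s,a)$ are the states $s'$ with $P(s'|s,a)>0$. Unless stated otherwise, probabilities and expectations refer to $P$.

### 2.2. Policy Space

A policy $\pi$ assigns a distribution $\pi(\cdot|h)$ over actions to every history $h=(s_0,a_0,\dots,s_t)$. The policy space is compact under pointwise convergence. A pair $(h,a)$ is *reachable* if it has positive probability under $\pi$.

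### 2.3. Reward and Constraint Functions

There are criteria $i=0,\dots,m$ with rewards $g_i(s,a)$. Costs enter with a minus sign. Criterion $i$ evaluates a function $X$ on the successors of $(s,a)$ by a mapping $\rho_i(X)=\rho_i(X|s,a)$. This mapping is concave and nondecreasing, with $\rho_i(0)=0$ and $\rho_i(X+k)=\rho_i(X)+k$ for constants $k$.

Each criterion is of one of two kinds.

- It is *neutral*, written $i\in\mathcal N$, if always $\rho_i(X)=\mathbb EX$.
- It is *averse*, written $i\in\mathcal R$, if $\rho_i(X)<\mathbb EX$ whenever $X$ is not constant.

Every spectral risk measure other than the mean is averse. So is the entropic measure, and so is the worst case over an ambiguity set that contains $P(\cdot|s,a)$ in its interior, within the distributions on the successors.

The value of $\pi$ after a history $h$ ending in $s$ is the unique bounded solution of

$$z_i(h)=\sum_a\pi(a|h)\Big[g_i(s,a)+\gamma\,\rho_i\big(z_i(h,a,\cdot)\big)\Big].\tag{1}$$

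The right side is a monotone contraction. Thus $z_i(h)$ is a uniform limit of finite-horizon values and is continuous in $\pi$. We write $M(\pi|s)\in\mathbb R^{m+1}$ for the value vector from $s$, and $M(\pi)=M(\pi|s_0)$. Fix $\Lambda>0$ such that the values of each criterion lie in an interval of length $\Lambda$.

Equation (1) *averages* over the policy's own randomization, as in robust MDPs [18]. In [3] that randomization is placed inside the risk measure. The two conventions agree on deterministic policies, and Section 5 covers both.

### 2.4. The Hedging Number

Let $\sigma$ be a deterministic stationary rule, and let $C$ be a closed communicating class of its transition graph. For $T\subseteq C$, let $B(T)$ be the set of states that start an infinite path lying entirely in $C\setminus T$. Call $T$ a *hedging set* if every state of $C$ has at most one successor in $B(T)$ under $\sigma$. The *hedging number* $\nu$ is the least size of a hedging set, over all $\sigma$ and $C$.

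If every action has at least $m+2$ successors, then $m<\nu$. Indeed, when $|T|\le m$, every state has two successors outside $T$, and $B(T)=C\setminus T$. Sparse graphs can also have a large hedging number. An inventory with $n$ levels that can always stay or move to an adjacent level has $\nu=\lfloor 2n/3\rfloor$.

### 2.5. Generic Rewards

Let $V^\sigma(s)\in\mathbb R^{m+1}$ be the vector of *expected* discounted rewards of $\sigma$, and put

$$\mathrm{Adv}^\sigma(s,a)=g(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\sigma(s')-V^\sigma(s).$$

The table $g$ is *generic* if the following hold for every $\sigma$.

**(G1)** The vectors $\mathrm{Adv}^\sigma(s,a)$ of any $m+1$ distinct pairs with $a\ne\sigma(s)$ are linearly independent.

**(G2)** For every criterion $i$, set $B\subseteq S$ and map $f:B\to B$, the numbers

$$\zeta(s)=\sum_{k\ge0}\gamma^k g_i\big(f^k(s),\sigma(f^k(s))\big),\qquad s\in B,\tag{2}$$

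are distinct.

Each of these finitely many conditions says that a polynomial in $g$ is nonzero. None of the polynomials vanishes identically. For (G1), if $g$ is zero on the pairs $(s,\sigma(s))$, then $\mathrm{Adv}^\sigma=g$ is arbitrary on the other pairs. For (G2), the linear map from the rewards on $B$ to $\zeta$ is invertible. Generic tables therefore form an open set of full measure. This set does not depend on the risk mappings or the budgets.

## 3. Risk-Averse Markov Decision Processes with Cumulative Constraints

We consider the program

$$\max_\pi M_0(\pi)\quad\text{subject to}\quad M_i(\pi)\ge b_i,\quad i=1,\dots,m.\tag{3}$$

As in [3], "Problem 1" has an averse objective and neutral constraints. "Problem 1′" has a neutral objective and averse constraints, as in [5]. We assume that (3) is feasible. Its maximum is then attained, and we denote it by $b_0$.

**Assumption 1.** *Some policy has $M_i>b_i$ for all $i\in\mathcal R$.*

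For Problem 1 this says that the constraints bind, in the sense that removing them raises the optimum. For Problem 1′ it is Slater's condition.

For $w\ge0$, put $W(s,w)=\max_\pi w\cdot M(\pi|s)$. The following convexity argument is standard.

**Proposition 1.** *The set $D(s)=\{y: y\le M(\pi|s)\text{ for some }\pi\}$ is convex. There is $w\ge0$ with $\sum_iw_i=1$ and $W(s_0,w)=w\cdot b$. Under Assumption 1, $w_i>0$ for some $i\in\mathcal N$.*

**Proof.** Take policies $\pi^1,\pi^2$ with values $z^1,z^2$, and an initial weight $p\in[0,1]$. Define recursively

$$\pi(a|h)=p(h)\pi^1(a|h)+(1-p(h))\pi^2(a|h),\qquad p(h,a,s')=\frac{p(h)\pi^1(a|h)}{\pi(a|h)},$$

with $0/0=0$. Let $y(h)=p(h)z^1(h)+(1-p(h))z^2(h)$. By concavity, $y$ is at most the right side of (1) evaluated at $y$. Iterating gives $y\le z$, which proves convexity.

The set $D(s_0)$ is disjoint from the open orthant $\{y:y_i>b_i\text{ for all }i\}$. Separation gives a normalized $w\ge0$ with $W(s_0,w)\le w\cdot b$, and an optimal policy gives equality. If $w$ vanished on $\mathcal N$, the policy in Assumption 1 would violate this bound. □

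### Abandonment for "Problem 1" and "Problem 1′"

Given $w$, delete the averse criteria and consider the ordinary MDP with reward $\sum_{i\in\mathcal N}w_ig_i$. Let $A_w(s)$ be its set of optimal actions at $s$. Let $\Delta_w>0$ be its smallest positive gap between an optimal value and an action value, with $\Delta_w=\infty$ if there is none. The *abandonment time* is

$$\tau=\inf\{t:\ a_u\in A_w(s_u)\text{ for all }u\ge t\}.$$

From time $\tau$ on, the averse criteria can do no more than break ties.

**Theorem 1.** *Let $m<\nu$ and let $g$ be generic. There are constants $C_0,c_0>0$, depending only on the MDP, the rewards and the risk mappings, such that the following hold for every $w\ge0$ with $\sum_iw_i=1$.*

*(a) If $\pi$ maximizes $w\cdot M$, then*

$$\mathbb P(\tau>t)\le C_0\,\Delta_w^{-1/2}e^{-c_0t}.$$

*(b) If $w\cdot M(\pi)\ge W(s_0,w)-\varepsilon$, then*

$$\mathbb P\big(a_t\notin A_w(s_t)\big)\le C_0\,\Delta_w^{-1/2}\Big(e^{-c_0t}+\sqrt{\varepsilon\gamma^{-t}}\Big).$$

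The proof attaches a martingale weight to each criterion. An averse weight can stand still only if the policy removes all risk from that criterion. We show that this cannot continue forever, and then use compactness to obtain a uniform contraction.

**Proof.**

#### Martingale Weights

Let $Q(s,a,w)$ be the largest value of $w\cdot M(\pi|s)$ among policies that begin with $a$. Then

$$Q(s,a,w)=w\cdot g(s,a)+\gamma\max_y\sum_iw_i\rho_i(y_i),$$

where $y(s')$ ranges over $D(s')$ for each successor $s'$. The maximum is attained at some $y^*$ made of value vectors of actual policies.

A finite concave function that is maximized over a convex set has a supergradient at the maximizer whose linear form is maximized at the same point [19, Theorem 27.4]. Supergradients of $\rho_i$ are probability vectors, by monotonicity and translation equivariance. Write them as $P(\cdot|s,a)\xi_i$, so that $\xi_i\ge0$ and $\mathbb E\xi_i=1$. Put $\alpha_i=\rho_i(y_i^*)-\mathbb E[\xi_iy_i^*]$. Then

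$$\rho_i(X)\le\alpha_i+\mathbb E[\xi_iX]\quad\text{for all }X,\tag{4}$$

$$Q(s,a,w)=w\cdot g(s,a)+\gamma\,w\cdot\alpha+\gamma\,\mathbb E\,W\big(s',w\xi(s')\big),\tag{5}$$

where $w\xi$ is the coordinatewise product. Taking $X=0$ gives $\alpha_i\ge0$, and clearly $\alpha_i\le\Lambda$. For neutral $i$ we have $\xi_i=1$ and $\alpha_i=0$.

Fix one such choice for each $(s,a,w)$, using the same choice for positive multiples of $w$. Starting from the given weight vector $w^0$, set $w^{t+1}=w^t\xi(s_{t+1})$, with $\xi$ chosen at $(s_t,a_t,w^t)$. Under any policy, each $w_i^t$ is a nonnegative martingale, and the neutral coordinates are constant. Define

$$\Psi(w)=\sum_{i\in\mathcal R}\sqrt{w_i}.$$

Then $\Psi(w^t)$ is a supermartingale.

We use three nonnegative quantities:

- the regret $e_t=W(s_t,w^t)-w^t\cdot z(h_t)$;
- the action gap $G_t=W(s_t,w^t)-Q(s_t,a_t,w^t)$;
- the slack $\delta_{i,t}$ in (4) at $X=z_i(h_t,a_t,\cdot)$.

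Equations (1) and (5) give

$$e_t=\mathbb E\Big[G_t+\gamma\sum_iw_i^t\delta_{i,t}+\gamma e_{t+1}\,\Big|\,h_t\Big].$$

Consequently,

$$\mathbb E\Big[G_t+\gamma\sum_iw^t_i\delta_{i,t}\Big]\le\mathbb Ee_t\le\gamma^{-t}e_0.\tag{6}$$

#### Absence of a Perfect Hedge

**Lemma 1.** *There are no initial state, policy, criterion $j$, vector $w\neq0$ and function $U:S\to\mathbb R$ such that, at every reachable $(h,a)$ with $h$ ending in $s$:*

*(i) $z_j(h,a,\cdot)$ is constant on the successors of $(s,a)$;*

*(ii) $U(s)=w\cdot g(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s')$.*

*Proof.* Suppose otherwise. Call a pair $(s,a)$ *used* if it ends some reachable $(h,a)$, and let $S'$ be the set of states of used pairs. All successors of used pairs lie in $S'$. Choose $\sigma$ so that $(s,\sigma(s))$ is used for every $s\in S'$.

By (ii), $U=w\cdot V^\sigma$ on $S'$. Hence $w\cdot\mathrm{Adv}^\sigma(s,a)=0$ for every used pair. By (G1), at most $m$ used pairs have $a\ne\sigma(s)$.

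Take a closed communicating class $C\subseteq S'$ of $\sigma$, and let $T$ consist of its states that have more than one used action. Since $|T|\le m<\nu$, some $s\in C$ has distinct successors $s',s''\in B(T)$ under $\sigma$. For each $x\in B(T)$, choose a successor $f(x)\in B(T)$.

After any history $h$ of positive probability ending in $x\in B(T)$, the policy plays $\sigma(x)$ surely. By (i),

$$z_j(h)=g_j(x,\sigma(x))+\gamma z_j(h,\sigma(x),f(x)).$$

Iterating gives $z_j(h)=\zeta(x)$, with $\zeta$ as in (2). Now apply (i) at a reachable pair ending in $(s,\sigma(s))$. It gives $\zeta(s')=\zeta(s'')$, contrary to (G2). □

#### Contraction of the Averse Weights

**Lemma 2.** *There are $L\in\mathbb N$, $\theta\in(0,1)$ and $\eta>0$ such that, for every initial state, initial weight and policy,*

$$e_0\le\eta\Psi(w^0)^2\quad\Longrightarrow\quad\mathbb E\Psi(w^L)\le\theta\Psi(w^0).$$

*Proof.* Otherwise, for every $n\ge2$ there is a counterexample with $L=n$, $\theta=1-1/n$ and $\eta=1/n$. Denote its policy by $\pi^{(n)}$ and its initial weight by $w^{(n)}$. Necessarily $\Psi(w^{(n)})>0$. Scale so that $\sum_iw_i^{(n)}=1$, and put

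$$u_i^{(n)}=\sqrt{w_i^{(n)}}\big/\Psi(w^{(n)}),\qquad i\in\mathcal R.$$

Pass to a subsequence on which the initial state is fixed and $\pi^{(n)},w^{(n)},u^{(n)}$ converge to $\pi,w,u$. By a diagonal argument, we may assume that $\xi$ and $\alpha$ also converge at every $(h,a)$. The set $J=\{i\in\mathcal R:u_i>0\}$ is nonempty, and it contains every averse $i$ with $w_i>0$.

Let $Z_{i,t}$ be the product of the first $t$ densities $\xi_i$. In the $n$th counterexample, the supermartingale property gives

$$\sum_{i\in\mathcal R}u_i^{(n)}\,\mathbb E\sqrt{Z_{i,t}}>1-1/n\qquad(t\le n).$$

These expectations are finite sums, so they pass to the limit. Since $\mathbb EZ_{i,t}=1$, strict concavity of the square root forces $Z_{i,t}=1$ almost surely in the limit, for all $i\in J$ and all $t$. Thus $\xi_i=1$ for $i\in J$ at every pair reachable under $\pi$, and the limiting weight vector stays equal to $w$.

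Fix such a pair $(h,a)$. Its probability under $\pi^{(n)}$ is bounded away from zero for large $n$. The initial regret is at most $\Psi(w^{(n)})^2/n\le(m+1)/n$, so (6) shows that the action gap at $(h,a)$ tends to zero.

For $i\in J$, the weight at $h$ divided by $\Psi(w^{(n)})^2$ tends to $u_i^2>0$. Hence (6) also shows that the slack $\delta_i$ tends to zero. In the limit,

$$\rho_i\big(z_i(h,a,\cdot)\big)=\alpha_i+\mathbb E\,z_i(h,a,\cdot).$$

Since $\alpha_i\ge0$ and criterion $i$ is averse, $z_i(h,a,\cdot)$ is constant and $\alpha_i=0$. This is condition (i) of Lemma 1.

It also follows that $w\cdot\alpha=0$. The action gap vanishes and $W$ is continuous, so (5) gives condition (ii) with $U=W(\cdot,w)$. This contradicts Lemma 1. □

#### From Weights to Actions

Apply Lemma 2 to the continuation after $h_t$. If its hypothesis fails there, then $\Psi(w^t)<\sqrt{e_t/\eta}$. In either case,

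$$\mathbb E[\Psi(w^{t+L})|h_t]\le\theta\Psi(w^t)+\sqrt{e_t/\eta}.$$

Suppose that $e_0\le\varepsilon$. Iterating this inequality, and using (6) and the supermartingale property, we obtain

$$\mathbb E\Psi(w^t)\le\sqrt{m+1}\;\theta^{\lfloor t/L\rfloor}+\frac{\sqrt{\varepsilon\gamma^{-t}}}{(1-\theta)\sqrt\eta}.\tag{7}$$

Suppose that $a_t\notin A_w(s_t)$. Compare a policy that begins with $a_t$ with an optimal policy of the neutral MDP. It loses at least $\Delta_w$ on the neutral criteria, and it gains at most $\Lambda\sum_{i\in\mathcal R}w_i^t$ on the averse ones. Hence

$$\Delta_w\le G_t+\Lambda\Psi(w^t)^2.\tag{8}$$

The indicator of $a_t\notin A_w(s_t)$ is therefore at most $\Delta_w^{-1/2}\big(\sqrt{G_t}+\sqrt\Lambda\,\Psi(w^t)\big)$. Taking expectations and using (6) and (7) proves (b).

If $\varepsilon=0$, then all $G_t$ vanish almost surely. By (8), $\tau>t$ implies $\sup_{u\ge t}\Psi(w^u)\ge\sqrt{\Delta_w/\Lambda}$. The maximal inequality for nonnegative supermartingales and (7) prove (a). □

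**Corollary 1.** *Let $m<\nu$, let $g$ be generic, and let Assumption 1 hold. Every optimal policy almost surely has a finite time after which:*

- *in Problem 1, it uses only actions that minimize a fixed nonzero, nonnegative combination of the expected costs;*
- *in Problem 1′, it uses only actions that are optimal when all the constraints are deleted.*

*Any policy with $M_i\ge b_i-\varepsilon$ for $i=0,\dots,m$ satisfies the bound in Theorem 1(b), with the same weights.*

**Proof.** Apply Theorem 1 with the weights from Proposition 1. □

**Corollary 2.** *Under the hypotheses of Corollary 1, suppose that every stationary policy induces an irreducible chain, and that some policy has $M_i>b_i$ for all $i\in\mathcal N$. Then no stationary policy, randomized or not, solves (3).*

The last hypothesis is Slater's condition for Problem 1. For Problem 1′ it says that the constraints bind.

**Proof.** An optimal stationary policy uses every action in its support infinitely often. By Theorem 1, all these actions lie in $A_w$, so the policy maximizes $\sum_{\mathcal N}w_iM_i$. Optimality also gives $M\ge b$ and $w\cdot M=w\cdot b$. The maximum is therefore $\sum_{\mathcal N}w_ib_i$, which contradicts the last hypothesis because $w$ does not vanish on $\mathcal N$. □

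## 4. Exactness of the Threshold

Each constraint allows one tie between actions, and a state with a tie can offset earlier luck. With $\nu$ such states, the policy can remove risk altogether.

Call two actions at a state *duplicates* if they have the same transition law. Their rewards may differ. Adding duplicates does not change $\nu$.

**Theorem 2.** *Suppose that every action has a duplicate, that $m\ge\max(\nu,1)$, and that $\mathcal R=\{0\}$. There are an initial state and a nonempty open set of reward tables such that, for each table in the set, some $w>0$ has a maximizer of $w\cdot M$ with $\tau=\infty$ almost surely.*

**Proof.** A superset of a hedging set within $C$ is a hedging set. We may therefore choose $\sigma$, $C$ and a hedging set $T=\{t_1,\dots,t_k\}$ with $1\le k\le m$. Let $a_j$ be a duplicate of $\sigma(t_j)$. Call the pairs $(s,\sigma(s))$, $s\in C$, and the pairs $(t_j,a_j)$ *special*.

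With $\mathbf e_i$ denoting unit vectors, define a reference table by

$$g(s,\sigma(s))=0\ \ (s\in C\setminus T),\qquad g(t_j,\sigma(t_j))=\mathbf e_0-\mathbf e_j=-g(t_j,a_j).$$

Set all rewards of the other pairs to $-1$. Consider any table within $\epsilon$ of this one, for small $\epsilon$.

Put $w_i=1$ for $i=0$ and for $i>k$. Choose $w_1,\dots,w_k$ so that the two special actions at each $t_j$ have the same reward $w\cdot g$. This linear system is nonsingular for small $\epsilon$, and its solution is $w_j=1+O(\epsilon)$.

Special pairs then have $w\cdot g=O(\epsilon)$, and all other pairs have $w\cdot g\le-1$. Hence every policy that starts in $C$ and uses only special pairs maximizes the expected discounted sum of $w\cdot g$. The value $M_0$ never exceeds the corresponding expectation. It therefore suffices to find such a policy for which they are equal.

Each $s\in B(T)$ has exactly one successor $f(s)$ in $B(T)$. Define $\zeta$ by (2) with $i=0$, so that $\zeta=O(\epsilon)$. The policy carries a promised value $y$, and starts at $t_1$ with $y=0$.

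- At $s\notin T$, it plays $\sigma(s)$ and promises $(y-g_0(s,\sigma(s)))/\gamma$ at every successor.
- At $t_j$, let $y'$ be the value of $\zeta$ at the successor in $B(T)$, or $0$ if there is none. The policy mixes the two special actions to obtain mean reward $y-\gamma y'$ in criterion $0$, and promises $y'$ at every successor.

A predecessor in $C$ of a state of $B(T)$ lies in $T\cup B(T)$. By induction, the promise at $s\in B(T)$ is always $\zeta(s)$. From a state outside $T\cup B(T)$, every path reaches $T$ within $|C|$ steps. All promises are therefore $O(\epsilon)$, and the mixing probabilities lie in $[1/3,2/3]$ for small $\epsilon$.

The promises are bounded and do not depend on the successor. They solve (1) both for $\rho_0$ and for the expectation, so the policy maximizes $w\cdot M$.

Finally, $\sigma(t_1)\notin A_w(t_1)$, because its duplicate has a larger neutral reward. The policy visits $t_1$ infinitely often and plays $\sigma(t_1)$ with probability at least $1/3$ at each visit. Thus $\tau=\infty$ almost surely. □

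This policy solves Problem 1 with the budgets $b_i=M_i(\pi)$.

## 5. Risk-Averse Markov Decision Processes without Convexity

Now let the state and action spaces be Borel, and let the reward $g$ and cost $c$ be bounded and Borel. The admissible actions may depend on the state, which allows instantaneous constraints. In each period, a policy draws an independent random seed and acts as a Borel function of the history and the seed. Histories include past seeds.

Let $\varphi\ge0$ be a nonincreasing spectrum on $(0,1)$ with integral one and supremum $\bar\varphi<\infty$. Assume that it is not constant. Define

$$\rho(X)=\int_0^1\varphi(p)F_X^{-1}(p)\,dp,\qquad d=2\int_0^{1/2}\varphi(p)\,dp-1\in(0,1].$$

The rearrangement inequality gives

$$\rho(X)\le\mathbb E[\varphi(U)X]\tag{9}$$

for every uniform variable $U$, with equality when $X$ is a nondecreasing function of $U$. In particular, $|\rho(X)-\rho(Y)|\le\bar\varphi\,\mathbb E|X-Y|$.

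The nested value is defined by

$$X_t=g(s_t,a_t)+\gamma z_{t+1},\qquad z_t=\mathbb E\big[\rho(X_t|\mathcal G_t)\,\big|\,h_t\big],\qquad M(\pi)=z_0.$$

In the *averaged* convention, $\mathcal G_t$ is generated by $h_t$ and the current seed. In the *exposed* convention of [3], it is generated by $h_t$ alone, and the proof of Proposition 1 no longer applies. Fix $\Lambda>0$ with $\Lambda\ge(\sup g-\inf g)/(1-\gamma)$, and let $V(\pi)$ be the expected discounted cost.

**Assumption 2.** *There is $K\in(0,\infty)$ such that $V(\pi)-V(\pi')\le K\,(M(\pi)-M(\pi'))_+$ for every policy $\pi'$.*

This assumption on $\pi$ says that cost has a positive shadow price. It holds in two basic cases.

- The policy maximizes a Lagrangian $M-\sum_i\lambda_iV_i$ with $\lambda\ge0$. Take $c=\sum_i\lambda_ic_i$ and $K=1$.
- The policy is optimal under a single budget, and cutting the budget by any $x>0$ lowers the optimum by at least $x/K$. No duality is needed.

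Fix any Borel fallback policy, for example a cheapest one, and let $\bar v(s)$ be its expected cost from $s$. The *excess spending* of $\pi$ is

$$x_t=\mathbb E\Big[\sum_{u\ge t}\gamma^{u-t}c(s_u,a_u)\,\Big|\,h_t\Big]-\bar v(s_t).$$

Let $\mu_t$ be the lower median of $X_t$ given $\mathcal G_t$. Call period $t$ a *surprise* if $X_t\ne\mu_t$, and let $N_t$ count the surprises before time $t$.

**Theorem 3.** *In either convention, let $\pi$ satisfy Assumption 2, and put $q=1-\big(d/(2+d)\big)^2$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$x_t\le 8K\bar\varphi\Lambda\,\beta^{-3}\,q^{N_t}\qquad\text{for all }t.$$

*In particular, almost surely either there are finitely many surprises or $\limsup_t x_t\le0$.*

The base $q$ does not depend on the MDP or the discount factor. For CVaR with tail probability at most $1/2$, it equals $8/9$.

**Proof.**

#### A Three-Valued Density

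Conditionally on $\mathcal G_t$, let $p^-$ and $p^+$ be the probabilities of $X_t<\mu_t$ and $X_t>\mu_t$. Both are at most $1/2$. On the events $X_t<\mu_t$, $X_t=\mu_t$ and $X_t>\mu_t$, let $\xi_t$ be the average of $\varphi$ over $(0,p^-)$, $(p^-,1-p^+)$ and $(1-p^+,1)$, respectively. On null events, put $\xi_t=1$. Then $\mathbb E[\xi_t|\mathcal G_t]=1$. Put $Z_t=\prod_{u<t}\xi_u$.

At a surprise, $|\xi_t-1|\ge d$ almost surely, because $\varphi$ is nonincreasing. Since

$$\frac{4\xi}{(1+\xi)^2}=1-\Big(\frac{\xi-1}{\xi+1}\Big)^2,$$

we have $\sqrt{\xi_t/q}\le(1+\xi_t)/2$ at a surprise, and $\sqrt{\xi_t}\le(1+\xi_t)/2$ always. Thus $\sqrt{Z_tq^{-N_t}}$ is a supermartingale starting at one. Its maximal inequality gives

$$\mathbb P\big(\exists t:\ Z_t>4\beta^{-2}q^{N_t}\big)\le\beta/2.\tag{10}$$

#### Sensitivity of the Risk Measure

Work conditionally on $\mathcal G_t$ and omit the index $t$. Let $Y$ be bounded and constant on each of the three events above. We claim that

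$$\limsup_{\epsilon\downarrow0}\frac{\rho(X)-\rho(X-\epsilon Y)}{\epsilon}\le\mathbb E[\xi Y].\tag{11}$$

On an extended probability space, choose a uniform $U_\epsilon$ of which $X-\epsilon Y$ is a nondecreasing function. By (9), the quotient is at most $\mathbb E[\varphi(U_\epsilon)Y]$. Now

$$\{X<\mu-2\epsilon\|Y\|_\infty\}\subseteq\{X-\epsilon Y<\mu-\epsilon\|Y\|_\infty\}\subseteq\{X<\mu\}.$$

Hence $U_\epsilon\le p^-$ almost surely on the first event, whose probability tends to $p^-$. The events $\{X<\mu\}$ and $\{U_\epsilon\le p^-\}$ therefore differ by a vanishing probability. The same holds for $\{X>\mu\}$ and $\{U_\epsilon\ge1-p^+\}$. Thus $\mathbb E[\varphi(U_\epsilon)Y]\to\mathbb E[\xi Y]$, which proves (11).

#### Quitting with a Small Probability

Fix $n\in\mathbb N$, $y>0$ and $\eta\in(0,1)$. Put

$$\ell_t=1/\max(\xi_t,\eta),\qquad L_t=\prod_{u<t}\ell_u,$$

so that $\mathbb E[\xi_t\ell_t|\mathcal G_t]\le1$. Let $\kappa$ be the first $t\le n$ with $L_tx_t>y$, or $\infty$ if there is none.

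For $0<\epsilon\le(\gamma\eta)^n$, let $\pi^\epsilon$ follow $\pi$ with one exception. At time $\kappa$, it switches permanently to the fallback with probability $\epsilon\gamma^{-\kappa}L_\kappa$. Then

$$V(\pi)-V(\pi^\epsilon)=\epsilon\,\mathbb E[L_\kappa x_\kappa;\ \kappa\le n]\ge\epsilon y\,\mathbb P(\kappa\le n).\tag{12}$$

For $t\le\min(\kappa,n)$, let $z_t^\epsilon$ be the value of $\pi^\epsilon$, and put $D_t^\epsilon=\gamma^t(z_t-z_t^\epsilon)/\epsilon$. Let $\epsilon\to0$ along a sequence. We show by backward induction that

$$|D_t^\epsilon|\le\bar\varphi\Lambda\eta^{-n},\qquad\limsup_\epsilon D_t^\epsilon\le\bar\varphi\Lambda L_t.\tag{13}$$

At $t=\kappa$, both claims hold because a switch of probability $p$ changes the value by at most $\bar\varphi\Lambda p$ in either convention. At $t=n<\kappa$, we have $D_t^\epsilon=0$.

For $t<\min(\kappa,n)$, the variable $X_t$ is replaced by $X_t-\epsilon\gamma^{-t}D_{t+1}^\epsilon$. The first claim follows from nonexpansiveness of $\rho$ in the supremum norm. For the second, the induction hypothesis gives

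$$D_{t+1}^\epsilon\le\bar\varphi\Lambda L_t\ell_t+r^\epsilon,$$

where $r^\epsilon\ge0$ is uniformly bounded and tends to zero almost surely. By the $L^1$ bound on $\rho$, the term $r^\epsilon$ changes the risk value by $o(\epsilon)$. Apply (11) with $Y=\gamma^{-t}\bar\varphi\Lambda L_t\ell_t$, and then take the conditional expectation given $h_t$ using the reverse Fatou lemma. This proves (13).

At $t=0$, (12), (13) and Assumption 2 give $\mathbb P(\kappa\le n)\le K\bar\varphi\Lambda/y$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain

$$\mathbb P(\exists t:\ x_t>yZ_t)\le K\bar\varphi\Lambda/y.$$

Take $y=2K\bar\varphi\Lambda/\beta$ and combine this with (10). The last assertion of the theorem follows by letting $\beta\downarrow0$. □

## 6. Relief Allocation Example

Abandonment can occur well within the effective horizon $H=1/(1-\gamma)$, and it can be expensive.

The initial period is calm. Each later period is calm or brings a secondary shock, independently and with equal probabilities. The planner has three actions, where $k>2$.

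| Action | Relief | Cost |
|---|---|---|
| Nothing | 0 | 0 |
| Basic delivery | 1 | 1 |
| Airlift | 2 | $k$ |

The reward is the relief, minus a loss greater than $2H$ in each shock period. The objective is a nested spectral measure with $0<d<1$, in the averaged convention. The expected discounted cost may not exceed $H$.

This budget pays for basic delivery forever. That is what a risk-neutral planner chooses, and it yields discounted relief $H$ with certainty.

**Proposition 2.** *Fix $k$ and the spectrum, and let $\gamma\to1$. For any optimal policies, the time of the last delivery divided by $H$ converges in probability to $\ln\frac{k}{k-1}$. The realized discounted relief divided by $H$ converges in probability to $2/k$.*

**Proof.** Consider expected values under the law that gives a shock probability $(1+d)/2$. Under any policy, the shock successor has the lower such value, because the loss exceeds all possible relief. These values therefore solve (1).

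Let $Z_t$ be the product of the factors $1+d$ for shocks and $1-d$ for calm periods, over periods $1,\dots,t$. If $r_t$ is the relief, then

$$M_0(\pi)=\text{constant}+\sum_t\gamma^t\,\mathbb E[Z_tr_t].\tag{14}$$

The unconstrained optimum requires an airlift in every period, so Assumption 1 holds. By Proposition 1, the cost has positive weight and the budget is exhausted. The objective also has positive weight, since otherwise nothing would be spent.

Hence, for some $\lambda>0$, an optimal policy maximizes $Z_tr_t-\lambda c_t$ in every period, where $c_t$ is the cost. It airlifts when $Z_t>(k-1)\lambda$, and sends nothing when $Z_t<\lambda$.

By the strong law of large numbers, $t^{-1}\ln Z_t\to-I$, where $I=-\frac12\ln(1-d^2)>0$. Take a subsequence on which $\ln(1/\lambda)/(IH)$ converges to some $y\in[-\infty,\infty]$. At time $\lfloor xH\rfloor$, with $x>0$, the policy airlifts with probability tending to one if $x<y$, and sends nothing with probability tending to one if $x>y$.

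By dominated convergence, the expected cost divided by $H$ tends to $k(1-e^{-y_+})$. This limit must be one, so $y=\ln\frac k{k-1}$.

The strong law now shows the following for every $\epsilon>0$. With probability tending to one, the policy airlifts at all times before $(y-\epsilon)H$ and sends nothing at any time after $(y+\epsilon)H$. The relief divided by $H$ therefore tends to $2(1-e^{-y})=2/k$. □

For $k=20$, deliveries end permanently after about 5% of the effective horizon. The population receives 10% of the relief that the same budget could have guaranteed. These limits are the same for every $d\in(0,1)$.

The example also bounds the best possible base in Theorem 3. Fix $\gamma$ and let $\lambda\to0$. By (9), the right side of (14) bounds the exposed value from above, with equality for deterministic policies. A deterministic threshold policy therefore satisfies Assumption 2 with $K=1/\lambda$ in both conventions.

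Take the fallback that sends nothing, and let $t\sim(1-\epsilon)I^{-1}\ln(1/\lambda)$. With probability tending to one, $x_t\ge1$ and $N_t=(1/2+o(1))t$. No base smaller than $e^{-2I}=1-d^2$ is therefore valid, so the order $1-q\asymp d^2$ is optimal.

## 7. Discussion

A nested risk measure judges a policy under a pessimistic law, while an expected-cost constraint charges it under the nominal law. As long as risk remains, the two laws concentrate on increasingly different histories. An optimizer then moves its spending to histories that matter to the objective and rarely occur. The histories that do occur are eventually left with nothing.

This affects how learning algorithms for these models should be assessed. Under the hypotheses of Corollary 2, a method that returns stationary policies cannot reach the optimum. A method with enough memory to approach the optimum inherits the behavior in Theorem 1(b). A planner who wants sustained protection must therefore put that requirement into the model. Instantaneous constraints alone do not have this defect, since they only restrict the admissible actions of a risk-averse MDP.

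The results have three limitations. First, the constants in Theorem 1 come from compactness and depend on $\gamma$, so the theorem does not place $\tau$ within the effective horizon. Section 6 does so for shocks whose size grows with that horizon. Second, the almost-sure statements concern the nominal transition law. Third, in the exposed convention we prove only Theorem 3, and we do not know whether generic rewards exclude its alternative of finitely many surprises.

### Methodical Contribution of This Research

Lemmas 1 and 2 replace the strict concavity used in economic models by a counting argument. Generic data allow at most $m$ ties between actions, while removing risk forever requires at least $\nu$. The proof of Theorem 3 obtains the decay from one explicit perturbation, and so needs no multiplier process or duality theorem.

## 8. Conclusions

In a finite MDP with generic rewards, averaged randomization and fewer than $\nu$ constraints, a risk-neutral criterion with a positive multiplier eventually displaces every nested risk-averse criterion. The threshold is exact when actions have duplicates. On general spaces, under bounded spectral risk and a positive shadow price, excess spending can persist only if surprises eventually cease. Two questions remain open: the dependence of the abandonment time on the discount factor, and the extension of Theorem 1 to exposed randomization.
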